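# Shared Slots: A Leakage Threshold for Pairwise Disentanglement of Independent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise disentanglement splits each of $M$ modalities into a shared and a unique component relative to every other modality. RePercENT stores these components in $2(M-1)$ latent slots per modality. We ask whether fewer slots suffice if each component is decoded from $d$ slots, which together may reveal a fraction $\eta$ of the complementary component. Our model has one independent uniform factor for each nonempty set of modalities, and slots that are deterministic or independently noisy. When $2\eta d<1$, we prove that $2(M-1)(1-2\eta d)^2$ slots are necessary, so RePercENT's count is exactly optimal at zero leakage. At leakage $O(\log d/d)$, however, $O_d(M^{1-1/d})$ deterministic slots suffice, provided the factors have large enough alphabets. This locates the threshold for sublinear slot counts up to a factor $O(\log d)$. The construction combines Reed–Muller codes with Wise's theorem on hyperbolic groups. When slots are selected by product keys with a large base, its saving in the exponent is also optimal up to a logarithmic factor. A second, explicit construction works for every alphabet, with a weaker leakage bound.

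## 1 Introduction

Multimodal disentanglement separates the information that two modalities have in common from the information that only one of them carries (Liang et al., 2023; Wang et al., 2025). With $M$ modalities, the information Venn diagram has $2^M-1$ regions, which are too many to represent individually. RePercENT (Rizou et al., 2026) therefore keeps only the pairwise shared and unique components. It computes them with one encoder per modality and gives each component its own latent slot.

This makes the number of encoders linear in $M$, but the total number of slots is still $2M(M-1)$. The paper's optimality theorems treat one pair at a time and do not address this count. There seems to be room for improvement, because the components overlap heavily: each latent factor of a modality is stored $M-1$ times. The obstacle is that a slot serving several components exposes its contents to all of them, and disentanglement is meant to prevent such exposure. This leads to our question:

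*Can a modality use fewer slots than it has components and still keep those components disentangled?*

We study this question in the latent model behind RePercENT's synthetic benchmark, where every region of the Venn diagram holds an independent factor of the same size. Slots may be arbitrary functions of the modality, with or without independent noise. Each component reads at most $d$ slots, and $\eta$ bounds the fraction of unwanted information they expose. We prove four results.

- **A lower bound that is exact at zero leakage.** If $2\eta d<1$, exact recovery needs at least $2(M-1)(1-2\eta d)^2$ slots. At $\eta=0$, no slot can be saved, however many are read.
- **A nearly matching construction.** For large factor alphabets, $O_d(M^{1-1/d})$ slots give exact recovery with leakage $O(\log d/d)$. Any fixed positive leakage thus permits a polynomial saving.
- **A limit on the exponent.** The construction selects slots by product keys and uses $M^{1-\Omega(\eta/\log(1/\eta))}$ of them. Every product-key scheme with a growing base needs $M^{1-4\eta-o(1)}$.
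- **An explicit code for every alphabet.** For $d=2^r$, sums of factors achieve the same slot count with leakage $(3/4)^r+o(1)$ as $M\to\infty$.

To our knowledge, neither the lower bounds nor any sublinear construction was previously known. Appendix A discusses the closest work and the origins of our techniques.

## 2 Problem formulation

Following Rizou et al., we associate an *atom* $z_A$ with each nonempty $A\subseteq[M]$ and let $X_i=(z_A)_{A\ni i}$. Throughout, the atoms are independent and uniform on $\mathbb Z_q$, where $q\ge2$. We use uniform atoms in place of their Gaussian ones so that entropies are finite.

Fix a modality $X=X_i$ and number its partners $1,\dots,m$, where $m=M-1\ge1$. Recording which partners belong to $A$ identifies $X$ with $(z_x)_{x\in\{0,1\}^m}$.

**Definition 2.1. Components.** The shared and unique components relative to partner $j$ are
$$s_j=(z_x)_{x_j=1},\qquad u_j=(z_x)_{x_j=0}.$$
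Each of these $2m$ components $c$ consists of the atoms in a half-cube $S_c$ and has entropy $h=2^{m-1}\log q$.

We now allow components to share slots.

**Definition 2.2. Slot bank.** A slot bank consists of random variables $W_1,\dots,W_N$ generated from $X$ alone, and a fixed set $T_c\subseteq[N]$ for each component $c$. We say that $c$ *reads* the slots in $T_c$. These slots must be conditionally independent given $X$, which is automatic for deterministic slots. The bank has *fan-in* $d$, *coverage error* $\varepsilon$ and *leakage* $\eta$ if, for every $c$,
$$|T_c|\le d,\qquad H(c\mid W_{T_c})\le\varepsilon h,\qquad I(W_{T_c};X\mid c)\le\eta h.$$
It is *lossless* if $\varepsilon=0$.

Leakage is charged on everything that a component reads. If it were charged only after decoding, a single slot containing $X$ would qualify. RePercENT's intended solution is the bank with $N=2m$, $d=1$ and $\varepsilon=\eta=0$.

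The definition agrees with the penalties in RePercENT's objective. For a shared component, $I(W_{T_c};X\mid c)$ equals the conditional information that the objective weights by $\alpha\beta$. For a unique component, it bounds the overlap that the objective weights by $\lambda$. Hence the tuples read from lossless banks come within $2(\alpha\beta+\lambda)\eta h$ of the maximum of each pair's objective.

> **Problem statement.** Given $M$, $d$, $\varepsilon$ and $\eta$, how small can the number $N$ of slots be?

## 3 The limits of slot sharing

We first show that small leakage forces linearly many slots. We then give a construction just above that range and bound how far its exponent can be improved.

### 3.1 When one slot per component is optimal

A slot with many readers can hold little information, because almost every atom is unwanted by about half of them. Quantifying this gives the lower bound.

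**Theorem 1.** *Linear lower bound below the threshold:* For every $q\ge2$, a slot bank with $\varepsilon+2\eta d<1$ satisfies
$$N\ge 2(M-1)(1-\varepsilon-2\eta d)^2.$$
In particular, with unrestricted fan-in, the smallest lossless bank with zero leakage has exactly $2(M-1)$ slots.

*Proof.* See Appendix C.1.

Conditional independence cannot be dropped. If slots may share noise, we can give the components distinct subsets of $[N]$ of size $\lfloor N/2\rfloor$ and split each component into additive secret shares. This gives $O(\log M)$ very wide slots with no leakage.

### 3.2 Sublinear banks above the threshold

Label the components by distinct points of the grid $[b]^d$. We use one slot for each of its $db^{d-1}$ axis-parallel lines, and a component reads the $d$ lines through its label.

**Theorem 2.** *Polynomial saving at nearly optimal leakage:* There is an absolute constant $C$ with the following property. Let $b,d\ge2$ and $2(M-1)\le b^d$. For every $q\ge q_0(b,d)$, there is a deterministic lossless bank with fan-in $d$ and
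$$N\le d\,b^{d-1},\qquad \eta\le \frac{C\log d}{d}.$$
Taking $b=\lceil(2M-2)^{1/d}\rceil$ gives $N=O_d(M^{1-1/d})$.

*Proof.* See Appendix C.2.

The saving does not come from wider slots, since every slot in use has entropy at most $(1+\eta)h$.

Let $\eta_d$ be the infimum of the leakages attainable by lossless banks with fan-in $d$ and $o(M)$ slots, where $q$ may depend on $M$. Theorems 1 and 2 give
$$\frac1{2d}\le\eta_d\le\frac{C\log d}{d}.$$

**Switches.** We encode each atom separately. The lines through a grid point must determine the atom if that point's component contains it. Otherwise, they must be so redundant that together they reveal little.

**Definition 3.1. Switch.** Let $\mathcal A\subseteq[b]^d$ and let $\mathcal Z$ be a finite set. An *$\eta$-switch for $\mathcal A$* assigns a function $f_\ell$ on $\mathcal Z$ to every axis-parallel line $\ell$, such that the tuple $(f_\ell)_{\ell\ni y}$

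- is injective for every $y\in\mathcal A$;
- takes at most $|\mathcal Z|^\eta$ values for every $y\notin\mathcal A$.

**From local to global.** The difficulty is that the $b^d$ points far outnumber the lines, yet each point must be switched independently. We first build the two behaviours at a single point, using two finite groups with $d$ marked subgroups each. A slot records the high-degree part of a function along the cosets of one subgroup. In one group, the $d$ records contain a constant fraction of the function. In the other, they contain only a fraction $O(\log d/d)$.

We then place the appropriate group at each grid point and identify marked subgroups along lines. Negative curvature ensures that these identifications collapse none of the groups. Cutting the grid along coordinate directions lets us apply Wise's theorem, which yields a finite group containing all of them.

### 3.3 How far the exponent can fall

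The grid construction selects slots by digits of a label, in the spirit of product-key memories (Lample et al., 2019).

**Definition 3.2. Product-key bank.** In a product-key bank with base $b\ge2$, the components are labelled bijectively by $[b]^D$ for some $D$. Each slot prescribes the values of some digits and leaves the others *free*. It is read by exactly the components that have the prescribed values. The fan-in is unrestricted.

**Theorem 3.** *Lower bound for product keys:* For every $q\ge2$, a product-key bank with base $b$ and $\varepsilon<1$ satisfies
$$N\ge(2M-2)^{\,1-\frac{4\eta+1/b}{1-\varepsilon}}.$$

*Proof.* See Appendix C.3.

For $0<\eta\le1/2$, Theorem 2 reaches leakage $\eta$ with $d=O(\eta^{-1}\log(1/\eta))$. When $2(M-1)=b^d$, it gives a product-key bank. As $b\to\infty$, with $q$ large enough for each $b$, the smallest lossless product-key bank with base $b$ therefore satisfies
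$$M^{1-4\eta-o(1)}\le N\le M^{1-\Omega(\eta/\log(1/\eta))}.$$

## 4 An explicit example

Theorem 2 needs large atoms and gives no bound on $q_0$. Neither feature is necessary for a polynomial saving.

**Theorem 4.** *Explicit linear banks for every alphabet:* Fix $r\ge1$ and let $d=2^r$. For every $q\ge2$ and $M\ge M_0(r)$, there is a deterministic lossless bank with fan-in $d$ and
$$N\le d\,\big\lceil(2M-2)^{1/d}\big\rceil^{d-1},\qquad \eta\le(3/4)^r+O_r(M^{-1/2}).$$
Every coordinate of every slot is a sum of at most $d$ atoms, and decoding is linear.

*Proof.* See Appendix C.4.

For example, $r=1$ gives $2\lceil\sqrt{2M-2}\,\rceil$ slots with leakage $3/4+o(1)$.

The proof uses only integer matrices, so it also applies to independent standard Gaussian atoms. In that case, the coordinates read by a component span that component and at most a fraction $\eta$ of the remaining dimensions. A linear probe then recovers the component exactly, while no predictor explains more than a fraction $\eta$ of the total variance of its complement.

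## 5 Limitations and future directions

Our results concern independent atoms of equal size and fixed sets of slots. The lower bounds apply to recovery of the true components, which is a stronger requirement than maximizing RePercENT's objective. We count slots and make no claim about parameter counts, running time or learnability. The savings are asymptotic, and our constant $C$ is very large.

Two gaps remain. We do not know whether the factor $\log d$ in Theorem 2 is necessary. We also do not know whether selection rules other than product keys can achieve $M^{o(1)}$ slots at small fixed leakage.

## 6 Conclusion

For independent uniform atoms and slots without shared noise, RePercENT's $2(M-1)$ slots per modality are exactly what perfect disentanglement requires. Linear growth remains necessary at every fixed leakage below $1/(2d)$. For large atoms, raising the leakage by a factor $O(\log d)$ already allows $O_d(M^{2-1/d})$ slots across all modalities.

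## A Supplementary related work

Wang et al. (2025) and Rizou et al. (2026) prove optimality guarantees for disentanglement objectives, and Vo et al. (2026) prove identifiability guarantees. Yao et al. (2024) recover many shared blocks by selecting coordinates from one encoder per view, a read-out similar to ours. These guarantees concern what an objective recovers. We ask how many selectable pieces any encoder needs.

The closest coding problem is conditional disclosure of secrets. Applebaum et al. (2017) and Applebaum and Arkis (2018) amortize over long secrets, and the latter achieve constant communication per party and secret bit for every predicate. Their protocols hide the secret with shared randomness. A switch has no randomness, so its messages must have small joint entropy at rejected points. The two-slot code in Appendix C.4 adapts their technique of indexing symbols by truth tables.

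Balcan and Harvey (2011) construct matroids in which superpolynomially many sets can independently be given high or low rank. Our switches obtain this behaviour for far fewer sets, but realize it with random variables, as an encoder requires.

Lemma 2 is inspired by lifted codes (Guo et al., 2013), in which many local degree constraints are highly redundant. Kühne and Yashfe (2022) connect group presentations with entropic and almost multilinear matroids. Lemma 4 applies standard methods for complexes of groups; see Wise (2002) and Lubotzky et al. (2017) for related uses. Its induction resembles the partite construction of Nešetřil and Rödl (1979).

## B Group theory background

We use two published theorems. A *simple complex of groups* assigns a group to each simplex of a complex, with compatible injections into the groups of its faces.

**Fact 1** (Bridson and Haefliger, 1999, Theorems II.12.28 and III.$\mathcal C$.4.17, with the link condition of Chapter II.5). Let $Y$ be a finite simply connected complex of hyperbolic triangles carrying a simple complex of finite groups. Suppose that every cycle in every vertex link of the local developments has angular length at least $2\pi$. Then the local groups embed in their direct limit $G$. Moreover, $G$ acts isometrically on a CAT$(-1)$ complex with strict fundamental domain $Y$ and with the prescribed stabilizers and links. The action is proper and cocompact, so $G$ is hyperbolic.

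**Fact 2** (Wise, 2021, Theorem 13.3; see also Agol et al., 2016). Suppose that a group is built from finite groups by finitely many amalgamated free products. Suppose that each product is hyperbolic, and that its amalgamated subgroup is finitely generated and quasi-isometrically embedded in it. Then the group is virtually special, and hence residually finite.

We also use the Švarc–Milnor lemma and the fact that local geodesics in a CAT$(-1)$ space are geodesics.

## C Proofs

We begin with a lemma used in both lower bounds.

**Lemma 1.** Suppose that $I(W;X\mid c)\le\eta h$ for $n\ge1$ distinct components $c$. Then, for every $0<\gamma<1$,
$$\frac{I(W;X)}{h}\le\frac{2\eta}{1-\gamma}+\frac{1}{4\gamma(1-\gamma)n}.$$
In particular, $I(W;X)\le(4\eta+1/n)h$.

*Proof.* Order the atoms and put $g_x=I(W;z_x\mid z_{<x})$. Then $0\le g_x\le\log q$ and $\sum_xg_x=I(W;X)$. For $x\notin S_c$, independence of the atoms gives
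$$g_x=I(W,z_{<x};z_x)\le I(W,z_{<x},c;z_x)=I(W;z_x\mid z_{<x},c).$$
By the chain rule, $\sum_{x\notin S_c}g_x\le\eta h$ for each of the $n$ components.

Let $\chi_c$ equal $1$ on $S_c$ and $-1$ elsewhere, and let $\mu$ be the average of these $n$ functions. Averaging the last inequality gives
$$\sum_x(1-\mu(x))g_x\le2\eta h.\tag{1}$$
Under the uniform measure on the cube, distinct functions $\chi_c$ are orthogonal or opposite, so $\mathbb E\mu^2\le1/n$. Complementing $x$ negates $\mu$. With $\mu_+=\max(\mu,0)$, it follows that
$$\sum_x\mu_+(x)^2g_x\le\frac{2^m\log q}{2n}=\frac hn.\tag{2}$$
Finally, $\mu-\gamma\le\mu_+^2/(4\gamma)$ pointwise, so
$$1\le\frac{1-\mu}{1-\gamma}+\frac{\mu_+^2}{4\gamma(1-\gamma)}.$$
Multiply by $g_x$, sum over $x$, and apply (1) and (2). The last assertion is the case $\gamma=1/2$. ∎

### C.1 Proof of Theorem 1

Discard unread slots, and let $n_\ell$ be the number of components that read slot $\ell$. Then $\sum_\ell n_\ell\le2md$. Coverage and conditional independence give
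$$(1-\varepsilon)h\le I(W_{T_c};X)\le\sum_{\ell\in T_c}I(W_\ell;X).$$
Sum over the $2m$ components and apply Lemma 1 to each slot:
$$2m(1-\varepsilon)\le\frac{4\eta md}{1-\gamma}+\frac{N}{4\gamma(1-\gamma)}.$$
Therefore
$$N\ge8m\gamma\big[(1-\gamma)(1-\varepsilon)-2\eta d\big]\ge8m\gamma(1-\varepsilon-2\eta d-\gamma).$$
Take $\gamma=(1-\varepsilon-2\eta d)/2$. When $\varepsilon=\eta=0$, one slot per component attains the bound. ∎

### C.2 Proof of Theorem 2

**Parameters.** Put $R=\lceil32\ln d\rceil+1\ge24$ and choose a prime $p>\max(d,12R)$. Identify the field $\mathbb K=\mathbb F_{p^R}$ with $\mathbb F_p^R$ through a basis.

The *degree* of a function $\mathbb K\to\mathbb F_p$ is the total degree of its polynomial representative with individual degrees below $p$. The zero function has degree $-\infty$. Degree is invariant under translation and subadditive under products. Counting monomials shows that the functions of degree at most $a$ have codimension $\tau(a)|\mathbb K|$, where
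$$\tau(a)=\Pr[U_1+\dots+U_R>a]$$
and the $U_i$ are independent and uniform on $\{0,\dots,p-1\}$. Let $a$ be the largest integer with $\tau(a)\ge1/d$. We claim that
$$\tau(a-2p)\le4^{17}/d.\tag{3}$$

Write $L=(p-1)R$. Hoeffding's inequality gives $\Pr[\sum U_i\ge5L/8]\le e^{-R/32}<1/d$, so $a<5L/8$. Put $\Delta=\lfloor L/8\rfloor-1$, so that $a+1+\Delta<3L/4$. Each $U_i$ is at least $3(p-1)/4$ with probability at least $1/4$. Hence $\tau(a+1+\Delta)\ge4^{-R}$.

Convolutions and tail sums preserve log-concavity of sequences without internal zeros, so $\tau$ is log-concave. Consequently,
$$\frac1{2p+1}\ln\frac{\tau(a-2p)}{\tau(a+1)}\le\frac1\Delta\ln\frac{\tau(a+1)}{\tau(a+1+\Delta)}\le\frac{R\ln4}{\Delta}.$$
Since $p>288$ and $R\ge24$, we have $(2p+1)R\le17\Delta$. Together with $\tau(a+1)<1/d$, this proves (3).

**Marked groups.** A *marked group* is a finite group $\Gamma$ with homomorphisms $\iota_1,\dots,\iota_d:(\mathbb K,+)\to\Gamma$ such that
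$$\iota_{k_1}(\xi_1)\cdots\iota_{k_n}(\xi_n)\ne1\tag{4}$$
whenever $1\le n\le4$, every $\xi_i$ is nonzero, and consecutive indices $k_i$ differ. In particular, each $\iota_k$ is injective.

Let $\mathcal V(\Gamma)$ be the space of functions $F:\Gamma\to\mathbb F_p$ for which $\xi\mapsto F(g\,\iota_k(\xi))$ has degree at most $a$ for all $g$ and $k$. Write
$$\rho(\Gamma)=\frac{\operatorname{codim}\mathcal V(\Gamma)}{|\Gamma|}.$$

**Lemma 2.** There is a marked group $\Gamma^-$ with $\rho(\Gamma^-)\le12R\,\tau(a-2p)$.

*Proof.* Let $t\in\mathbb K$ act on $\mathbb K^2$ by $t\cdot(v_1,v_2)=(v_1,v_2+2tv_1)$, and diagonally on $\mathbb K^6=(\mathbb K^2)^3$. Define $\Gamma^-=\mathbb K^6\rtimes\mathbb K$, with product
$$(w,t)(w',t')=(w+t\cdot w',\,t+t').$$
For $k\in\mathbb F_p$, put
$$\sigma_k(t)=(kt,\,kt^2,\,k^2t,\,k^2t^2,\,k^3t,\,k^3t^2),\qquad \iota_k(t)=(\sigma_k(t),t).$$
We have $\sigma_k(t+\xi)=\sigma_k(t)+t\cdot\sigma_k(\xi)$. Thus $\iota_k$ is a homomorphism, and
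$$(w,t)\,\iota_k(\xi)=\big(w+\sigma_k(t+\xi)-\sigma_k(t),\,t+\xi\big).\tag{5}$$
We use the marks $k=1,\dots,d$, which are distinct in $\mathbb F_p$.

*There are no short relations.* Suppose that a product in (4) equals $1$. Let $t_i=\xi_1+\dots+\xi_i$, so that $t_0=t_n=0$. By (5),
$$\sum_{i=1}^nk_i^{\,e}\,(t_i^f-t_{i-1}^f)=0\qquad(e=1,2,3;\ f=1,2).$$
This also holds for $e=0$, by telescoping. At most four distinct indices occur, so invertibility of the Vandermonde matrix gives
$$\sum_{i:\,k_i=k}(t_i^f-t_{i-1}^f)=0\qquad\text{for every }k\text{ and }f=1,2.$$
The case $f=1$ shows that no index occurs exactly once. This forces $n=4$, $k_1=k_3$ and $k_2=k_4$. Then $t_1+t_3=t_0+t_2$ and $t_1^2+t_3^2=t_0^2+t_2^2$. Since $p$ is odd, the multisets $\{t_1,t_3\}$ and $\{t_0,t_2\}$ coincide. Hence $\xi_1=0$ or $\xi_2=0$, a contradiction.

*The degree constraints are redundant.* View a function $F(w,t)$ as a polynomial in the $6R$ coordinates of $w$, with individual degrees below $p$ and with coefficients that are functions of $t$. Let $\deg_tF$ be the largest degree of these coefficients. By interpolation in $w$, this is also the largest degree of the functions $F(w,\cdot)$.

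For an indeterminate $\kappa$, define by formal substitution
$$F_\kappa(w,t)=F(w+\sigma_\kappa(t),t).$$
The substitution does not raise individual degrees in $w$. So $F_\kappa$ is a polynomial in $\kappa$ with coefficients in the same function space. Its degree in $\kappa$ is at most
$$2R(p-1)(1+2+3)<12Rp.$$
By (5) and translation invariance, $F\in\mathcal V(\Gamma^-)$ exactly when $\deg_tF_k\le a$ for $k=1,\dots,d$.

Suppose that
$$\deg_tF_k\le a-2p\qquad\text{for }k=1,\dots,12R.\tag{6}$$
For each such $k$ and an indeterminate $\theta$,
$$F_{k+\theta}(w,t)=F_k\big(w+\sigma_{k+\theta}(t)-\sigma_k(t),\,t\big).$$
Each coordinate of the shift is a polynomial in $\theta$ without constant term, multiplied by a function of $t$ of degree at most two. The coefficient of $\theta^n$ therefore has $t$-degree at most $a-2p+2n$. For $n<p$, this is at most $a$.

Now reduce the coefficients of $F_\kappa$ modulo the subspace $\{\deg_t\le a\}$. The resulting vector-valued polynomial vanishes to order at least $p$ at $12R$ distinct points. Its degree is below $12Rp$, so it is zero. Thus (6) implies $F\in\mathcal V(\Gamma^-)$.

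Each map $F\mapsto F_k$ is a linear bijection, so each of the $12R$ conditions in (6) has codimension $\tau(a-2p)|\Gamma^-|$. Adding these codimensions proves the lemma. ∎

**Lemma 3.** There is a marked group $\Gamma^+$ with $\rho(\Gamma^+)\ge1-1/e>0.6$.

*Proof.* Let $\Gamma^+=\Gamma^-\times\mathbb K^d$, with marks $\xi\mapsto(\iota_k(\xi),\xi\mathbf e_k)$. Projection onto $\Gamma^-$ shows that (4) holds.

By linear algebra, there is a set $J\subseteq\mathbb K$ of size $(1-\tau(a))|\mathbb K|$ such that a function of degree at most $a$ vanishing on $J$ is zero. Every translate of $J$ has the same property.

Suppose that $F\in\mathcal V(\Gamma^+)$ vanishes on $\Gamma^-\times\mathbb K^{k-1}\times J^{d-k+1}$. Take a point of $\Gamma^-\times\mathbb K^{k}\times J^{d-k}$ and restrict $F$ to its coset of the $k$-th marked subgroup. The restriction has degree at most $a$ and vanishes on a translate of $J$, so it is zero.

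By induction on $k$, every $F\in\mathcal V(\Gamma^+)$ is determined by its values on $\Gamma^-\times J^d$. Hence $1-\rho(\Gamma^+)\le(1-\tau(a))^d\le1/e$. ∎

**Lemma 4.** Assign a marked group $(\Gamma_y,\iota_{y,1},\dots,\iota_{y,d})$ to every $y\in[b]^d$. There are a finite group $\bar G$ and embeddings $\varphi_y:\Gamma_y\to\bar G$ such that $\varphi_y\circ\iota_{y,k}$ depends only on the line through $y$ in direction $k$.

*Proof.* Let $B=B_1\times\dots\times B_d\subseteq[b]^d$ be a nonempty box. Define $G_B$ as the free product of the groups $\Gamma_y$ for $y\in B$, modulo the relations
$$\iota_{y,k}(\xi)=\iota_{y',k}(\xi)\qquad\text{when }y,y'\text{ differ only in coordinate }k.$$

*Step 1: $G_B$ is hyperbolic and contains every $\Gamma_y$.* Let $Y$ be the cone, with apex $o$, over the incidence graph of the points of $B$ and the lines meeting $B$. Its triangles are $\{o,\ell,y\}$ with $y\in\ell\cap B$. Assign

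- the trivial group to every simplex containing $o$;
- a copy $\mathbb K_\ell$ of $(\mathbb K,+)$ to the vertex $\ell$ and to every edge $\{\ell,y\}$;
- the group $\Gamma_y$ to the vertex $y$.

If $\ell$ has direction $k$, include $\mathbb K_\ell$ in $\Gamma_y$ by $\iota_{y,k}$. The complex $Y$ is simply connected, and the direct limit of these groups is $G_B$.

Give every triangle the hyperbolic metric with angles $\pi/4$ at $o$, $\pi/2$ at $\ell$ and $\pi/5$ at $y$. Such a triangle exists because the angles sum to less than $\pi$. The links in the local developments are as follows.

- At $o$, the link is the incidence graph. Two lines share at most one point, and three pairwise collinear grid points lie on one line. Its girth is therefore at least $8$.
- At $\ell$, the link is the complete bipartite graph between $\mathbb K_\ell$ and $\ell\cap B$. Its girth is at least $4$.
- At $y$, the link joins each $g\in\Gamma_y$ to its $d$ cosets $g\,\iota_{y,k}(\mathbb K)$. A cycle of length $2n$ gives a relation with $n$ nontrivial factors and distinct consecutive indices. By (4), the girth is at least $10$.

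Every cycle thus has angular length at least $2\pi$, and Fact 1 applies.

*Step 2: parallel lines generate an undistorted free product.* Fix a direction, and let $P$ be the free product of the groups $\mathbb K_\ell$ over the lines in that direction meeting $B$. Consider a reduced word $g=g_1\cdots g_n$ in $P$, where $g_i\in\mathbb K_{\ell_i}$ is nontrivial and $\ell_i\ne\ell_{i+1}$. In the CAT$(-1)$ complex from Step 1, follow the edge path
$$o,\quad \ell_1,\quad g_1o,\quad g_1\ell_2,\quad g_1g_2o,\quad\dots,\quad go.$$

At an interior translate of $o$, the two edges correspond to distinct parallel lines. These share no point, so their distance in the link is at least $4\cdot\pi/4=\pi$. At a translate of $\ell_i$, the two edges correspond to distinct elements of $\mathbb K_{\ell_i}$, at link distance $2\cdot\pi/2=\pi$.

The path is therefore a local geodesic, and hence a geodesic. Its length is a fixed positive multiple of $n$. So $P\to G_B$ is injective, and by the Švarc–Milnor lemma it is a quasi-isometric embedding.

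*Step 3: $G_B$ is residually finite.* If $|B|=1$, then $G_B$ is finite. Otherwise, split some $B_k$ into two nonempty parts, giving boxes $B'$ and $B''$. The lines meeting both are exactly the lines in direction $k$ that meet $B$. By Step 2, their free product $P$ embeds in both $G_{B'}$ and $G_{B''}$. Comparing presentations gives
$$G_B=G_{B'}*_PG_{B''}.$$
This group is hyperbolic by Step 1, and $P$ is finitely generated and quasi-isometrically embedded by Step 2. Repeating the split until all boxes are single points verifies the hypotheses of Fact 2.

Finally, take $B=[b]^d$. Residual finiteness gives a finite quotient $\bar G$ in which none of the finitely many nonidentity elements of the groups $\Gamma_y$ becomes trivial. ∎

**Lemma 5.** For every $q\ge q_0(b,d)$ and every $\mathcal A\subseteq[b]^d$, there is a $3\rho(\Gamma^-)$-switch for $\mathcal A$ on $\mathbb Z_q$.

*Proof.* There are finitely many sets $\mathcal A$, so it suffices to treat one. Apply Lemma 4 with $\Gamma_y=\Gamma^+$ for $y\in\mathcal A$ and $\Gamma_y=\Gamma^-$ otherwise. Let $G=\bar G\times\mathbb Z_n$, where $n$ is the least positive integer with $p^{|G|}\ge q^2$. For all large $q$,
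$$q^2\le p^{|G|}\le q^3.$$

Each line $\ell$ has a well-defined embedding $\varphi_\ell:\mathbb K\to G$. Let $\mathcal V_\ell\subseteq\mathbb F_p^G$ consist of the functions $F$ for which $\xi\mapsto F(g\varphi_\ell(\xi))$ has degree at most $a$ for every $g$. Put $\mathcal V_y=\bigcap_{\ell\ni y}\mathcal V_\ell$. This space is a direct sum of copies of $\mathcal V(\Gamma_y)$, one for each left coset of $\Gamma_y$ in $G$. Its codimension is therefore $\rho(\Gamma_y)|G|$.

Choose vectors $v_z\in\mathbb F_p^G$, for $z\in\mathbb Z_q$, that are pairwise incongruent modulo $\mathcal V_y$ for every $y\in\mathcal A$. They can be chosen one at a time. Indeed, by Lemma 3, the fraction of vectors excluded at any step is at most
$$q\,b^d\,p^{-0.6|G|}\le b^dq^{-0.2}<1$$
for large $q$.

Define $f_\ell(z)=v_z+\mathcal V_\ell$. The tuple $(f_\ell(z))_{\ell\ni y}$ and the coset $v_z+\mathcal V_y$ determine each other. The tuple is thus injective for $y\in\mathcal A$. For $y\notin\mathcal A$, it takes at most $p^{\rho(\Gamma^-)|G|}\le q^{3\rho(\Gamma^-)}$ values. ∎

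**Completing the proof.** Label the components by distinct grid points. For an atom $z_x$, let $\mathcal A_x$ be the set of labels of the components containing it, and let $(f^x_\ell)$ be a switch for $\mathcal A_x$ from Lemma 5. Set
$$W_\ell=\big(f^x_\ell(z_x)\big)_{x\in\{0,1\}^m},$$
and let $T_c$ consist of the lines through the label of $c$. These slots determine every atom of $c$. Each of the other $2^{m-1}$ atoms contributes entropy at most $3\rho(\Gamma^-)\log q$. By Lemma 2 and (3),
$$I(W_{T_c};X\mid c)=H(W_{T_c}\mid c)\le3\rho(\Gamma^-)h\le\frac{36\cdot4^{17}R}{d}\,h.$$
Since $R=O(\log d)$, Theorem 2 follows. ∎

### C.3 Proof of Theorem 3

We use a Shearer-type argument. Fix a component $c$. Since $\varepsilon<1$, the set $T_c$ is nonempty. Let $\nu$ be the least number of free digits among its slots, and let $E_k\subseteq T_c$ consist of the slots in which digit $k$ is free.

All slots of $E_k$ are read by the $b$ components whose labels agree with that of $c$ outside digit $k$. Lemma 1 gives
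$$I(W_{E_k};X)\le(4\eta+1/b)h.\tag{7}$$

For $E\subseteq T_c$ and $\ell\in T_c\setminus E$, conditional independence gives
$$I(W_\ell;X\mid W_E)=I(W_\ell;X)-I(W_\ell;W_E),$$
which is nonincreasing in $E$. Order $T_c$, and let $g_\ell$ be the information between $W_\ell$ and $X$ conditional on all earlier slots of $T_c$. The chain rule then gives $I(W_{E_k};X)\ge\sum_{\ell\in E_k}g_\ell$.

Each slot belongs to at least $\nu$ of the sets $E_k$. Summing (7) over the $D$ digits yields
$$D(4\eta+1/b)h\ge\nu\sum_{\ell\in T_c}g_\ell=\nu\,I(W_{T_c};X)\ge\nu(1-\varepsilon)h.$$
Put $\delta=(4\eta+1/b)/(1-\varepsilon)$. We have shown that every component reads a slot with at most $\delta D$ free digits. Such a slot has at most $b^{\delta D}=(2m)^\delta$ readers. Hence $N\ge(2m)^{1-\delta}$. ∎

### C.4 Proof of Theorem 4

**A two-slot code.** Let $\mathcal A\subseteq\mathcal U\times\mathcal U'$ for finite sets $\mathcal U,\mathcal U'$, and put $\Omega=\mathbb F_2^{\mathcal U}$. For $u'\in\mathcal U'$, define
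$$\psi_{u'}(\omega)=\sum_{u:\,(u,u')\in\mathcal A}\omega_u\in\mathbb F_2.$$
For $z\in\mathbb Z_q^\Omega$, define the linear maps
$$P_uz=(z_\omega+z_{\omega+\mathbf e_u})_{\omega_u=0},\qquad Q_{u'}z=(z_\omega)_{\psi_{u'}(\omega)=1}.$$

If $(u,u')\in\mathcal A$, then $\psi_{u'}=1$ on exactly one member of every pair $\{\omega,\omega+\mathbf e_u\}$. The stacked map $(P_u,Q_{u'})$ therefore has an integer left inverse.

Otherwise, $\psi_{u'}$ is constant on each pair and equals $1$ on at most half of the pairs. Those pairs contribute two symbols each, and the others contribute only their sum. The stacked map then factors, over the integers, through at most $\frac34|\Omega|$ symbols.

**Tensoring.** Let $b=\lceil(2m)^{1/d}\rceil$ and $\mathcal A\subseteq[b]^d$. Index the $d=2^r$ grid coordinates by $v\in\{0,1\}^r$. For each $i\in[r]$, split a point $y$ into
$$u_i=(y_v)_{v_i=1},\qquad u_i'=(y_v)_{v_i=0},$$
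and form the two-slot code $P^{(i)},Q^{(i)}$ for $\mathcal A$ under this split.

The line $\ell$ through $y$ in direction $v$ determines $u_i$ if $v_i=0$, and determines $u_i'$ if $v_i=1$. We can therefore define
$$f_\ell=\bigotimes_{i=1}^rL_i,\qquad L_i=\begin{cases}P^{(i)}_{u_i}&\text{if }v_i=0,\\[2pt] Q^{(i)}_{u_i'}&\text{if }v_i=1.\end{cases}$$
Each output coordinate is a sum of at most $d$ input symbols.

Stacking $f_\ell$ over all lines through $y$ gives, up to row order, the tensor product of the $r$ stacked maps $(P^{(i)}_{u_i},Q^{(i)}_{u_i'})$. Both the left inverses and the factorizations tensor. We obtain a linear $(3/4)^r$-switch on blocks of $2^K$ symbols, where
$$K=rb^{d/2}=O_r(\sqrt m).$$

**Forming blocks of atoms.** For large $m$, let $2^n$ be the largest power of two not exceeding $m/(2K)$. Then $n+2^nK\le m$ and $2^{-n}<4K/m$. Among the $m$ coordinates of $x$, reserve $n$ address coordinates and $2^n$ disjoint groups of $K$ other coordinates, one group for each address.

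The *block* of $x$ consists of the vectors that agree with $x$ outside the group selected by its address. These blocks partition the cube into subcubes with $2^K$ atoms each.

Label the components by distinct grid points. Encode each block with the switch for the labels of the components whose half-cubes meet it, and concatenate the outputs for each line. Every component $c$ is then recovered linearly.

Blocks inside $S_c$ leak nothing, and blocks disjoint from $S_c$ leak at most $(3/4)^rh$ in total. A block meets both $S_c$ and its complement only if its selected group contains the coordinate defining $c$. This occurs for at most one address, so these blocks contain at most $2^{m-n-1}$ atoms outside $S_c$. Hence
$$\eta\le(3/4)^r+2^{-n}\le(3/4)^r+O_r(M^{-1/2}).\qquad∎$$
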